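# ON THE GLOBAL SOLUTION OF A CLASS OF NONCONVEX BOUNDARY CONTROL PROBLEMS BY A MINIMUM CUT AND THE AUGMENTED LAGRANGIAN SQP METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control problems with a monotone nonlinear boundary condition, such as the Stefan-Boltzmann law, with quadratic control cost and without control bounds. The state equation is either the one-dimensional heat equation controlled at one end, or the stationary heat equation in a smooth domain of dimension two or three. In the stationary case the heat transfer coefficient must exceed a threshold depending only on the domain. In both cases the weight of an interior observation is limited by a multiple of the Tikhonov parameter.

For data of any size and sign, the cost is shown to be submodular in the boundary temperature. Hence optimal states are ordered, and the problem has an exact convex reformulation. One minimum cut, in a graph of size polynomial in the data and in $1/\varepsilon$, yields a globally $\varepsilon$-optimal control. Outside a set of measure $\eta$ of values of one scalar parameter in the cost, a cut of size polynomial in the data and in $1/\eta$ gives a starting point from which the augmented Lagrangian SQP method converges quadratically to the global solution.

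**Key words.** Global optimization, boundary control, Stefan-Boltzmann condition, submodularity, Dirichlet-to-Neumann operator, minimum cut, augmented Lagrangian SQP method.

**AMS subject classifications.** 49K20, 49M15, 90C26

## 1. Introduction

This paper is concerned with the global solutions of

$$
\text{(P)}\qquad
\begin{aligned}
&\text{Minimize } f(y,u)=\frac\kappa2\|u-u_d\|_{L^2(X)}^2+\frac12\|Ey-e\|_H^2+\int_XF(x,y(x))\,dx,\\
&\text{subject to } \Lambda y+\phi(y)-u=0,\quad y\in Y,\quad u\in L^2(X).
\end{aligned}
$$

In our applications, $y$ is the temperature on the controlled boundary $X$, up to a fixed shift. The operator $\Lambda$ maps Dirichlet data to Robin data, $\phi$ describes radiation, and $E$ is an observation inside the body. The problem is nonconvex even if $F$ is linear, and it can have several global solutions.

Arada, Raymond and Tröltzsch [3] proved that an augmented Lagrangian SQP (ALSQP) method for problems with this type of state equation converges locally and quadratically, provided that the optimality system is strongly regular. Related local results are due to Ito and Kunisch [9], Tröltzsch [22], and Casas and Mateos [6]. Such theorems do not say how to find a starting point, whether the second order hypothesis holds, or whether the limit is a global solution. In [3, Section 6.1] the last two questions are settled for one Stefan-Boltzmann example, using the sign of its explicitly known adjoint state.

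Much less is known for general data. For semilinear elliptic problems, Ahmad Ali, Deckelnick and Hinze [1], [2] certify global optimality when the adjoint state is small or has a suitable sign. Pighin [16] showed that global solutions need not be unique. Lower bounds can be obtained from moment relaxations [11] and, for bilinear problems, from McCormick relaxations [18]. We know of no earlier result that gives an exact convexification of the kind below, or a global method of polynomial complexity, for radiation control with arbitrary data.

Our starting point is that $\Lambda$ has order at most one. The form $\|\Lambda y\|^2$ can therefore obey a maximum principle, and this property survives the addition of any monotone $\phi$. We verify the required sign condition for two problems, in which $\gamma$ is the heat transfer coefficient and $\omega\ge0$ is the weight of the interior observation:

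- the heat equation on $(0,\ell)$, controlled at one end, if $\omega<\kappa\big(\gamma+\frac{\pi}{2\ell}\tanh\frac\pi2\big)$;
- the stationary equation in a smooth domain $\Omega\subset\mathbb R^n$, $n=2,3$, if $c_0(\Omega)\,\omega<\kappa(\gamma-\gamma_0(\Omega))$.

For $\omega=0$, every $\kappa>0$ is allowed. Assuming $C^3$ nonlinearities of polynomial growth and mild regularity of the data, we prove the following.

1. The cost is submodular in $y$, and optimal states are totally ordered (Theorem 4.1, Corollary 4.2).
2. Problem (P) is equivalent to a convex problem with one more independent variable (Theorem 4.3).
3. One minimum cut of polynomial size solves (P) globally to accuracy $\varepsilon$ (Theorem 5.2).
4. If $F$ is replaced by $F-\sigma y$, then for all $\sigma\in[-1,1]$ outside a set of measure $\eta$ the solution is unique and the optimality system is strongly regular. One cut of size polynomial in the data and in $1/\eta$, followed by $O(\log\log\varepsilon^{-1})$ ALSQP steps, gives the solution to accuracy $\varepsilon$ (Theorems 4.5 and 5.4).

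In contrast to [3], we do not allow control bounds.

The tools for exploiting submodularity are known. The ordering argument is that of Topkis [21]. The convex extension is due to Lovász [12] and Bach [4], and [17] gives a counterpart for first order variational integrals. The graph construction follows Picard and Ratliff [15] and Ishikawa [8]. Sub- and supermodularity have also been used with elliptic equations for combinatorial controls [5] and in robust optimization [13]. Our contribution is to find this structure in the cost of (P) and to derive the quantitative consequences.

Section 2 lists the assumptions, and Section 3 verifies them for the two examples. Global optimality is studied in Section 4 and the method in Section 5. Section 6 contains test examples and the limits of the approach.

## 2. General assumptions

Either $X=(0,T)$ and $d=1$, or $X$ is the boundary of a bounded $C^\infty$ domain in $\mathbb R^{d+1}$, $d\in\{1,2\}$. We put $U=L^2(X)$ and $Z=H^{d/4}(X)$, so that $Z\subset L^4(X)$. The space $H$ is a Hilbert space, and $\kappa>0$.

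**Notation:** The norm and scalar product of $U$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_q$ is the norm of $L^q(X)$. Pointwise maximum and minimum are denoted by $\vee$ and $\wedge$. Two functions $v,w$ are *disjoint* if $v,w\ge0$ and $vw=0$. An operator is *positive* if it preserves nonnegativity, and $A_1\preceq A_2$ means that $A_2-A_1$ is positive.

**(A1)** (***Maximum principle***) $Y$ is a Hilbert space, dense in $U$ and continuously imbedded in $H^{d/2}(X)$, and $y^+\in Y$ for all $y\in Y$. We have $E\in\mathcal L(Y,H)$, $\Lambda\in\mathcal L(Y,U)$ and $\langle\Lambda y,y\rangle\ge0$. For every $K\ge0$, the operator $K+\Lambda$ is bijective with positive inverse, and $R_K:=K(K+\Lambda)^{-1}$ satisfies $R_K1\le1$.

In particular, $Y$ is compactly imbedded in $L^q(X)$ for all $q<\infty$. We use the norm $\|y\|_Y=\|\Lambda y\|$ and set

$$G=\Lambda^{-1},\qquad \Lambda_K=\Lambda R_K=K(I-R_K),\qquad E_K=ER_K.$$

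**(A2)** (***Sign condition***) There are $\delta>0$ and $K_0\ge1$ such that, for all $K\ge K_0$ and all disjoint $v,w\in U$,

$$\kappa\langle\Lambda_Kv,\Lambda_Kw\rangle+(E_Kv,E_Kw)_H\le-\delta\|v\|_1\|w\|_1.\tag{2.1}$$

**(A3)** (***Smoothing***) $G\in\mathcal L(L^4,L^\infty)$, $G^*\in\mathcal L(L^{4/3},Z)$ and $(EG)^*\in\mathcal L(H,Z)$.

**(A4)** (***Data***) We have $\phi(y)=\varphi(y^0+y)$, where $\varphi\in C^3(\mathbb R)$ is nondecreasing. The function $F(x,\xi)$ is measurable in $x$ and of class $C^3$ in $\xi$. For some $r\ge1$ and $D\ge1$,

$$|\varphi^{(j)}(\xi)|+|\partial_\xi^jF(x,\xi)|\le D(1+|\xi|)^r\quad(0\le j\le3),\qquad F(x,\xi)\ge-D(1+|\xi|),$$

$$\|y^0\|_\infty+\|y^0\|_Z+\|u_d\|_Z+\|e\|_H\le D.$$

These assumptions are in force in Sections 2, 4 and 5. The letter $C$ denotes constants depending only on $X,\Lambda,E,\kappa,r$. The symbol $C_D$ denotes bounds of the form $CD^C$. Both may change from line to line.

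We eliminate the control by setting

$$u(y)=\Lambda y+\phi(y),\qquad J(y)=f(y,u(y)).$$

A *solution* of (P) is a global minimizer of $J$ on $Y$. By Hölder's inequality, $\phi:Y\to U$ and $J:Y\to\mathbb R$ are of class $C^2$. On balls of radius $C_D$, their derivatives up to order two are bounded and Lipschitz with constants $C_D$. For measurable $y\notin Y$ we put $J(y)=+\infty$.

**LEMMA 2.1.** *(i) For disjoint $v,w\in Y$, inequality (2.1) holds with $\Lambda,E$ in place of $\Lambda_K,E_K$.*

*(ii) If $0\le v\in U$, then $\Lambda_Kv\le0$ a.e. on $\{v=0\}$. If also $v\in Y$, the same holds for $\Lambda v$.*

*(iii) If $v\in Y$, $z\in U$ and $zv\ge0$, then $|v|\le G|\Lambda v+z|$.*

*Proof.* By (A1), $R_K$ is a contraction in $U$, and $\|R_Kv-v\|\le\|\Lambda v\|/K$ for $v\in Y$. By density, $R_K\to I$ strongly in $U$. Since $\Lambda R_Kv=R_K\Lambda v$, we also have $R_Kv\to v$ in $Y$ for $v\in Y$. This gives (i).

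On $\{v=0\}$ we have $\Lambda_Kv=-KR_Kv\le0$, and letting $K\to\infty$ completes (ii).

For (iii), apply (ii) to $v^-$ on $\{v>0\}$, to $v^+$ on $\{v<0\}$, and to $|v|$ on $\{v=0\}$. This yields $\Lambda|v|\le\operatorname{sign}(v)\Lambda v\le|\Lambda v+z|$. Now apply the positive operator $G$. □

**LEMMA 2.2.** *The functional $J$ is bounded below and lower semicontinuous for convergence in measure. Its sublevel sets are bounded in $Y$, and $J(y)\le J(0)+1$ implies $\|y\|_Y\le C_D$. Problem (P) has a solution, and every solution $\bar y$ satisfies*

$$\|\bar y\|_\infty+\|\Lambda\bar y\|_Z\le C_D.\tag{2.2}$$

*Proof.* Lemma 2.1(iii), with $z=\phi(y)-\phi(0)$, gives

$$|y|\le G|u(y)-\phi(0)|.\tag{2.3}$$

Hence $J(y)\ge\frac\kappa2\|u(y)-u_d\|^2-C_D(1+\|u(y)\|)$. A bound for $J(y)$ thus gives polynomial bounds, in turn, for $\|u(y)\|$, $\|y\|_{2r}$, $\|\phi(y)\|$ and $\|\Lambda y\|$.

A sequence with bounded cost therefore has a subsequence that converges weakly in $Y$ and strongly in every $L^q$, $q<\infty$. Along it, $\phi(y)$ converges in $U$ and $\int F(x,y)$ converges. Lower semicontinuity and existence follow.

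Put $\bar u=u(\bar y)$ and $\bar p=\kappa(\bar u-u_d)$. Testing $J'(\bar y)=0$ with $Gw$, $w\in U$, we find

$$\bar p=-G^*\big(\varphi'(y^0+\bar y)\bar p+F_\xi(\cdot,\bar y)\big)-(EG)^*(E\bar y-e).$$

The argument of $G^*$ is bounded by $C_D$ in $L^{4/3}$, so $\|\bar u\|_Z\le C_D$ by (A3). Since $Z\subset L^4$, (2.3) and (A3) give $\|\bar y\|_\infty\le C_D$. On the range of $y^0+\bar y\in Z$, the function $\varphi$ is bounded and Lipschitz with constant $C_D$. Thus $\|\phi(\bar y)\|_Z\le C_D$, and (2.2) follows from $\Lambda\bar y=\bar u-\phi(\bar y)$. □

Every control in $U$ has exactly one state. Indeed, Lemma 2.1(iii) shows that $u(\cdot)$ and its derivatives $\Lambda+\phi'(y)$ are injective. The range of $u(\cdot)$ is open by the Fredholm alternative and the inverse function theorem, and it is closed by the compactness argument above.

## 3. Examples - Control of radiating bodies

In both examples $\gamma>0$ and $\omega\ge0$. The functions $\varphi$ and $u_d$ are as in (A4), and $F_0$ has the properties required there of $F$. The Stefan-Boltzmann law $\varphi(\xi)=|\xi|^3\xi$ is admissible.

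### 3.1. The heat equation

Let $\vartheta_0\in L^\infty(0,\ell)$ and $\vartheta_d\in L^2(0,\ell)$, and consider

$$(\mathrm E_1)\qquad\text{Minimize }\ \frac\omega2\|\vartheta(T)-\vartheta_d\|_{L^2(0,\ell)}^2+\frac\kappa2\|u-u_d\|^2+\int_0^TF_0(t,\vartheta(\ell,t))\,dt$$

subject to

$$\vartheta_t=\vartheta_{xx},\qquad\vartheta(\cdot,0)=\vartheta_0,\qquad\vartheta_x(0,\cdot)=0,\qquad\big(\vartheta_x+\gamma\vartheta+\varphi(\vartheta)\big)(\ell,\cdot)=u.$$

For $c>0$, let $S_cw$ solve the heat equation with zero initial value, $\vartheta_x(0,\cdot)=0$ and $(\vartheta_x+c\vartheta)(\ell,\cdot)=w$. Let $\vartheta^0$ be the state for $\varphi=0$ and $u=0$. We set

$$Gw=(S_\gamma w)(\ell,\cdot),\qquad Y=GU,\qquad\Lambda=G^{-1},\qquad Ey=\sqrt\omega\,(S_\gamma\Lambda y)(\cdot,T),$$

$$y^0=\vartheta^0(\ell,\cdot),\qquad e=\sqrt\omega\,(\vartheta_d-\vartheta^0(T)),\qquad F(t,\xi)=F_0(t,y^0(t)+\xi).$$

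The substitution $\vartheta=\vartheta^0+S_\gamma\Lambda y$ turns $(\mathrm E_1)$ into (P).

**THEOREM 3.1.** *Problem $(\mathrm E_1)$ satisfies (A1)–(A4) if*

$$\omega<\kappa\Big(\gamma+\frac\pi{2\ell}\tanh\frac\pi2\Big).\tag{3.1}$$

*Proof. Step 1. Assumption (A1).* For $\vartheta=S_\gamma w$ and $y=Gw$, the energy identity is

$$\langle w,y\rangle=\tfrac12\|\vartheta(T)\|_{L^2(0,\ell)}^2+\int_0^T\!\!\int_0^\ell\vartheta_x^2+\gamma\|y\|^2.$$

Hence $G$ is injective and $\langle\Lambda y,y\rangle\ge0$.

The operator $G$ is a causal convolution with Laplace symbol $1/m(s)$, where

$$m(s)=\gamma+\sqrt s\tanh(\ell\sqrt s).$$

Both $m(s)/\sqrt{1+s}$ and its reciprocal are bounded and holomorphic for $\operatorname{Re}s>0$. By the Paley-Wiener theorem, $Y$ consists of the restrictions to $(0,T)$ of the functions in $H^{1/2}(\mathbb R)$ that vanish for $t<0$. This space is dense in $U$ and stable under $y\mapsto y^+$.

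Finally, $(K+\Lambda)^{-1}w=(S_{\gamma+K}w)(\ell,\cdot)$. Positivity and $R_K1\le1$ follow from the parabolic maximum principle.

*Step 2. Assumptions (A3) and (A4).* The kernel of $G$ is $O(t^{-1/2})$, so it lies in $L^{4/3}(0,T)$ and $G$ maps $L^4$ to $L^\infty$. The symbol shows that $G^*$ gains half a derivative, and $L^{4/3}(\mathbb R)\subset H^{-1/4}(\mathbb R)$.

Solutions of the homogeneous Robin problem with initial value in $L^2$ belong to $L^2(0,T;H^1)\cap H^{1/2}(0,T;L^2)$. Their traces at $\ell$ lie in $H^{1/4}(0,T)$. To see this, extend in time and apply $|g(\ell)|^2\le C\|g\|_{L^2}\|g\|_{H^1}$ to the Fourier transform in $t$. This gives $y^0\in Z$ and, after reversing time, $(EG)^*\in\mathcal L(H,Z)$. Also $\|y^0\|_\infty\le\|\vartheta_0\|_{L^\infty}$.

*Step 3. Assumption (A2).* Let $0<\mu_1<\mu_2<\dots$ be the eigenvalues of $-\partial_x^2$ with $g'(0)=0$ and $g'(\ell)+(\gamma+K)g(\ell)=0$. Let $g_k$ be the normalized eigenfunctions, and define

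$$\nu(t)=K^2\sum_kg_k(\ell)^2e^{-\mu_kt}.$$

The Laplace transform of $\nu$ is $K^2/(K+m(s))$. Expanding $S_{\gamma+K}$ in eigenfunctions gives

$$\Lambda_Kv=Kv-\nu*v,\qquad(E_Kv,E_Kw)_H=\omega\iint\nu(2T-t-s)v(t)w(s)\,dt\,ds.$$

For disjoint $v,w$, the left side of (2.1) therefore equals $\iint k(t,s)v(t)w(s)\,dt\,ds$, where, with $h=|t-s|$,

$$k(t,s)=-\kappa K\nu(h)+\kappa\int_0^{T-t\vee s}\nu(\tau)\nu(\tau+h)\,d\tau+\omega\,\nu(2T-t-s).$$

We have $\nu(\tau+h)\le e^{-\mu_1\tau}\nu(h)$ and $2T-t-s\ge h$. Consequently

$$k(t,s)\le\Big(-\kappa K+\frac{\kappa K^2}{K+m(\mu_1)}+\omega\Big)\nu(h)=-\Big(\frac{\kappa K\,m(\mu_1)}{K+m(\mu_1)}-\omega\Big)\nu(h).$$

As $K\to\infty$, $\mu_1$ increases to $\mu_\infty=(\pi/2\ell)^2$. The last bracket tends to $\kappa\,m(\mu_\infty)-\omega$, which is positive by (3.1). Moreover,

$$\nu(h)\ge K^2g_1(\ell)^2e^{-\mu_\infty T},\qquad K^2g_1(\ell)^2=\frac{K^2g_1'(\ell)^2}{(\gamma+K)^2}\to\frac{2\mu_\infty}{\ell}.$$

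Thus $k\le-\delta$ for some $\delta>0$ and all large $K$. □

Step 3 is related to Vigon's observation [23] that two subordinators with decreasing Lévy densities are the Wiener-Hopf factors of a Lévy process.

### 3.2. The stationary equation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded connected domain with $C^\infty$ boundary $\Gamma$. Let $g\in L^\infty(\Omega)$ and $\vartheta_d\in L^2(\Omega)$, and consider

$$(\mathrm E_2)\qquad\text{Minimize }\ \frac\omega2\|\vartheta-\vartheta_d\|_{L^2(\Omega)}^2+\frac\kappa2\|u-u_d\|^2+\int_\Gamma F_0(x,\vartheta)\,dS$$

subject to

$$-\Delta\vartheta=g\ \text{ in }\Omega,\qquad\partial_\nu\vartheta+\gamma\vartheta+\varphi(\vartheta)=u\ \text{ on }\Gamma.$$

Let $\Pi:L^2(\Gamma)\to L^2(\Omega)$ be the harmonic extension, and let $N=\partial_\nu\Pi$ be the Dirichlet-to-Neumann operator. We take $Y=H^1(\Gamma)$, $\Lambda=N+\gamma$ and $E=\sqrt\omega\,\Pi$. The data $y^0,e,F$ are defined as before from the state $\vartheta^0$ for $\varphi=0$, $u=0$.

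We use the following classical facts.

- $N$ is nonnegative and selfadjoint with domain $H^1(\Gamma)$, and $N-(-\Delta_\Gamma)^{1/2}$ is a pseudodifferential operator of order zero [20]. See [7] for comparisons of $N^2$ with $-\Delta_\Gamma$.
- The Poisson kernel $\Pi(z,x)$ lies between two positive multiples of $\operatorname{dist}(z,\Gamma)|z-x|^{-n}$ [10].
- For $c>0$, the kernel of $(N+c)^{-1}$ is the Robin Green function on $\Gamma\times\Gamma$. It lies between two positive multiples of $\Phi(x,x')$, where $\Phi=|x-x'|^{-1}$ for $n=3$ and $\Phi=1+|\log|x-x'||$ for $n=2$. Near the diagonal this follows from the principal symbol, and elsewhere from Hopf's lemma.
- (Beurling-Deny criterion [14].) Let $q$ be a densely defined, closed, nonnegative symmetric form whose domain is stable under $v\mapsto v^+$. If $q(v^+,v^-)\le0$ for all $v$, then the resolvents of the associated operator are positive.

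**THEOREM 3.2.** *There are $\gamma_0\ge0$ and $c_0>0$, depending only on $\Omega$, such that $(\mathrm E_2)$ satisfies (A1)–(A4) if*

$$c_0\,\omega<\kappa(\gamma-\gamma_0).\tag{3.2}$$

*For the unit ball one can take $\gamma_0=(n-2)/2$.*

*Proof.* Assumption (A1) follows from the first fact and the elliptic maximum principle. The operator $G=G^*$ has order $-1$, its kernel is uniformly in $L^{4/3}(\Gamma)$ in each variable, and $L^{4/3}(\Gamma)\subset H^{-d/4}(\Gamma)$. This gives (A3). Elliptic regularity gives (A4). It remains to prove (A2).

*Step 1. Choice of $\gamma_0$.* We have $N^2=-\Delta_\Gamma+A$, where $A$ has order one. Off the diagonal, the kernel of $A$ is therefore bounded in modulus by $c_1|x-x'|^{-n}$. By the lower bound for the Poisson kernel, the kernel of $N$ is at most $-c_2|x-x'|^{-n}$ there, with $c_2>0$.

Put $\gamma_0=c_1/(2c_2)$ and $N_0=N+\gamma_0$. For nonnegative $v,w\in H^1(\Gamma)$ whose supports do not meet, the local terms vanish, and

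$$\langle N_0v,N_0w\rangle=\langle(A+2\gamma_0N)v,w\rangle\le0.$$

Given $v\in H^1(\Gamma)$, choose smooth $v_j\to v$ in $H^1$. Apply this inequality to $(v_j-1/j)^+$ and $(-v_j-1/j)^+$. In the limit,

$$\langle N_0v^+,N_0v^-\rangle\le0.\tag{3.3}$$

On the unit sphere, spherical harmonics give $(N+\frac{n-2}2)^2=-\Delta_\Gamma+\frac{(n-2)^2}4$. So (3.3) holds there with $\gamma_0=(n-2)/2$.

*Step 2. Resolvent inequalities.* By (3.3), $(\tau^2+N_0^2)^{-1}$ is positive for $\tau>0$. Put $G_s=(s+N_0)^{-1}$. The spectral theorem gives

$$s^2G_s=\frac2\pi\int_0^\infty\frac{s^2\tau^2}{s^2+\tau^2}\,(\tau^2+N_0^2)^{-1}\,d\tau.$$

Hence $s^2G_s$ increases with $s$ in the order $\preceq$, and its derivative $2sG_s-s^2G_s^2$ is positive. Together with the resolvent identity, this yields for $s>1$

$$sG_s^2\preceq2G_s,\qquad G_1\preceq s^2G_s,\qquad G_sG_1\preceq(s-1)^{-1}G_1.\tag{3.4}$$

*Step 3. Conclusion.* Let $s=K+\gamma-\gamma_0>1$, so that $R_K=KG_s$. For disjoint $v,w$, (3.4) gives

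$$\langle\Lambda_Kv,\Lambda_Kw\rangle=-K^3\langle(2G_s-KG_s^2)v,w\rangle\le-2(\gamma-\gamma_0)\frac{K^3}{s^3}\langle G_1v,w\rangle.$$

The kernel of $\Pi^*\Pi$ is at most a constant times $\int_\Omega|z-x|^{1-n}|z-x'|^{1-n}dz$, and hence at most a constant times $\Phi(x,x')$. Thus $\Pi^*\Pi\preceq2c_0G_1$ for some $c_0=c_0(\Omega)$. By (3.4),

$$(E_Kv,E_Kw)_H\le2c_0\,\omega\,\frac{K^2}{(s-1)^2}\langle G_1v,w\rangle.$$

The kernel of $G_1$ has a positive lower bound, and $K/s\to1$. So (3.2) implies (A2). □

## 4. Global optimality

We return to (P). All later results rest on the next inequality.

**THEOREM 4.1.** *For all $y_1,y_2\in Y$,*

$$J(y_1\vee y_2)+J(y_1\wedge y_2)\le J(y_1)+J(y_2)-\delta\,\|(y_1-y_2)^+\|_1\|(y_2-y_1)^+\|_1.\tag{4.1}$$

*Proof.* Put $y=y_1\wedge y_2$ and

$$v=y_1-y,\qquad w=y_2-y,\qquad\tilde v=\phi(y_1)-\phi(y),\qquad\tilde w=\phi(y_2)-\phi(y).$$

The functions $v,w$ are disjoint. Since $\varphi$ is nondecreasing, $\tilde v$ and $\tilde w$ are nonnegative. They vanish on $\{v=0\}$ and $\{w=0\}$, respectively. Pointwise,

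$$y_1\vee y_2=y+v+w,\qquad\phi(y_1\vee y_2)=\phi(y)+\tilde v+\tilde w.$$

The controls of $y_1$, $y_2$ and $y_1\vee y_2$ thus differ from $u(y)$ by $\Lambda v+\tilde v$, by $\Lambda w+\tilde w$, and by the sum of the two. We expand the squares and note that the terms with $F$ cancel:

$$J(y_1\vee y_2)+J(y)-J(y_1)-J(y_2)=\kappa\langle\Lambda v+\tilde v,\Lambda w+\tilde w\rangle+(Ev,Ew)_H.\tag{4.2}$$

Here $\langle\tilde v,\tilde w\rangle=0$. Lemma 2.1(ii) gives $\langle\Lambda v,\tilde w\rangle\le0$ and $\langle\tilde v,\Lambda w\rangle\le0$. Lemma 2.1(i) bounds the remaining terms. □

**COROLLARY 4.2.** *Any two solutions $y_1,y_2$ of (P) satisfy $y_1\le y_2$ or $y_2\le y_1$. If $a\in L^\infty(X)$ is positive a.e., $y_1$ solves (P), and $y_2$ minimizes $J-\langle a,\cdot\rangle$, then $y_1\le y_2$.*

*Proof.* Take $a=0$ for the first claim. Compare $y_1$ with $y_1\wedge y_2$ and $y_2$ with $y_1\vee y_2$, and add the two inequalities. By (4.1),

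$$\delta\|(y_1-y_2)^+\|_1\|(y_2-y_1)^+\|_1+\langle a,(y_1-y_2)^+\rangle\le0.\qquad\square$$

For boundary tracking, this says that raising the target cannot lower the optimal boundary temperature anywhere.

Next, let $\mathcal M$ be the convex set of measurable families $\mu=(\mu_x)_{x\in X}$ of probability measures on $\mathbb R$. Define

$$q^\mu_\theta(x)=\inf\{\xi:\mu_x((-\infty,\xi])\ge\theta\},\qquad\widehat J(\mu)=\int_0^1J(q_\theta^\mu)\,d\theta.$$

The map $\theta\mapsto q^\mu_\theta$ is left continuous in measure, so $\widehat J$ is well defined by Lemma 2.2. If $\mu_x$ is the Dirac measure at $y(x)$, then $\widehat J(\mu)=J(y)$.

**THEOREM 4.3.** *The functional $\widehat J$ is convex on $\mathcal M$, and $\min\widehat J=\min J$. A family $\mu$ minimizes $\widehat J$ if and only if $q_\theta^\mu$ solves (P) for almost every $\theta\in(0,1)$.*

*Proof.* Only convexity needs proof. Let $\mu=t\mu'+(1-t)\mu''$, with $\widehat J(\mu')$ and $\widehat J(\mu'')$ finite.

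Draw independent random functions $y_1,y_2,\dots$ as follows. Choose $\theta$ uniformly in $(0,1)$. Then take $q_\theta^{\mu'}$ with probability $t$, and $q_\theta^{\mu''}$ otherwise. Almost surely all $y_i$ lie in $Y$. For each $x$, the values $y_i(x)$ are independent with law $\mu_x$.

Let $y_{1:k}\le\dots\le y_{k:k}$ be the pointwise increasing rearrangement of $y_1,\dots,y_k$. It is produced by a fixed finite sequence of replacements of a pair by its minimum and maximum, as in bubble sort. Theorem 4.1 gives

$$\int_0^1J(y_{\lceil k\theta\rceil:k})\,d\theta=\frac1k\sum_{i=1}^kJ(y_{i:k})\le\frac1k\sum_{i=1}^kJ(y_i).$$

By the law of large numbers, the right side tends almost surely to $t\widehat J(\mu')+(1-t)\widehat J(\mu'')$.

Empirical quantiles converge almost surely at each continuity point of the quantile function. By Fubini's theorem, almost surely and for almost every $\theta$, we have $y_{\lceil k\theta\rceil:k}\to q_\theta^\mu$ a.e. in $X$. By Lemma 2.2 and Fatou's lemma, the lower limit of the left side is at least $\widehat J(\mu)$. □

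**REMARK 4.4.** Corollary 4.2 and Theorem 4.3 remain true, with the same proofs, under feasible state constraints $y_a\le y\le y_b$ on $X$. Such constraints are preserved by $\vee$, by $\wedge$, and by convergence in measure.

We now turn to second order conditions. Their generic validity under linear perturbations of all variables is classical in finite dimensions [19]. Here one scalar parameter suffices, and the estimate is quantitative. Let $(\mathrm P_\sigma)$ be the problem with cost

$$J_\sigma(y)=J(y)-\sigma\int_Xy\,dx.$$

For boundary tracking, $\sigma$ corresponds to a constant shift of the target. For $|\sigma|\le3$, (A4) holds with $D+3$ in place of $D$.

**THEOREM 4.5.** *For every $\eta\in(0,1)$ there is a set $\mathcal N_\eta\subset[-1,1]$ of measure at most $\eta$ with the following property. For $\sigma\in[-1,1]\setminus\mathcal N_\eta$, problem $(\mathrm P_\sigma)$ has a unique solution $\bar y$, and*

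$$J_\sigma(y)-J_\sigma(\bar y)\ge\frac\eta{C_D}\|y-\bar y\|_Y^2\qquad\text{whenever }J_\sigma(y)\le J_\sigma(\bar y)+1,\tag{4.3}$$

$$J''(\bar y)v^2\ge\frac\eta{C_D}\|v\|_Y^2\qquad\text{for all }v\in Y.\tag{4.4}$$

*Proof. Step 1. The exceptional set.* The function $V(\sigma)=\min J_\sigma$ is concave. By Lemma 2.2, it is Lipschitz on $[-3,3]$ with constant $C_D$. So the restriction $\rho$ of the measure $-V''$ to $[-2,2]$ has mass at most $C_D$. Put

$$\mathcal N_\eta=\{\sigma\in[-1,1]:\ \rho([\sigma-s,\sigma+s])>Ls\text{ for some }s>0\}.$$

By the Hardy-Littlewood maximal inequality, $|\mathcal N_\eta|\le6\rho(\mathbb R)/L$. We choose $L=C_D/\eta$ so large that $|\mathcal N_\eta|\le\eta$. By Lemma 2.2 we can also arrange that $\|y\|_1\le L$ whenever $|\sigma|\le1$ and $J_\sigma(y)\le V(\sigma)+1$.

*Step 2. Growth in $L^1$.* Let $\sigma\in[-1,1]\setminus\mathcal N_\eta$, and let $\bar y$ solve $(\mathrm P_\sigma)$. Then $V$ is differentiable at $\sigma$, and

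$$V(\sigma+s)\ge V(\sigma)+V'(\sigma)s-\tfrac L2s^2\qquad(|s|\le1).$$

Since $V(\sigma+s)\le V(\sigma)-s\int\bar y$, we have $V'(\sigma)=-\int\bar y$. Therefore, for every $z\in Y$ and $|s|\le1$,

$$J_\sigma(z)=J_{\sigma+s}(z)+s\int z\ \ge\ V(\sigma)+s\int(z-\bar y)-\tfrac L2s^2.$$

For $s\in[0,1]$, apply this to $z=y\vee\bar y$ with $s$, and to $z=y\wedge\bar y$ with $-s$. Adding and using (4.1), we obtain

$$J_\sigma(y)-V(\sigma)\ge s\|y-\bar y\|_1-Ls^2.$$

If $J_\sigma(y)\le V(\sigma)+1$, the choice $s=\|y-\bar y\|_1/(2L)$ is allowed. It gives

$$J_\sigma(y)-V(\sigma)\ge\frac1{4L}\|y-\bar y\|_1^2.\tag{4.5}$$

In particular, $\bar y$ is unique.

*Step 3. Growth in $Y$.* For $\|z\|_Y\le C_D$, Hölder's inequality gives

$$
\begin{aligned}
J''(z)v^2&=\kappa\|\Lambda v+\phi'(z)v\|^2+\|Ev\|_H^2+\int_X\big(F_{\xi\xi}(x,z)+\kappa(u(z)-u_d)\varphi''(y^0+z)\big)v^2\\
&\ge\tfrac\kappa2\|v\|_Y^2-C_D\|v\|_8^2\ \ge\ \tfrac\kappa4\|v\|_Y^2-C_D\|v\|_1^2.
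\end{aligned}
$$

The last step uses $\|v\|_8\le\|v\|_1^{1/15}\|v\|_{16}^{14/15}$ and Young's inequality. Since $J_\sigma'(\bar y)=0$, Taylor's formula on the segment from $\bar y$ to $y$ yields

$$J_\sigma(y)-V(\sigma)\ge\tfrac\kappa8\|y-\bar y\|_Y^2-C_D\|y-\bar y\|_1^2.$$

With (4.5) we get $(1+4LC_D)(J_\sigma(y)-V(\sigma))\ge\frac\kappa8\|y-\bar y\|_Y^2$, which is (4.3). Taking $y=\bar y+tv$ and $t\to0$ gives (4.4). □

## 5. The global method

### 5.1. Approximation by a minimum cut

Fix an integer $K\ge K_0$. For $y\in L^\infty(X)$ define

$$J^K(y)=\frac\kappa2\|\Lambda_Ky+\phi(y)-u_d\|^2+\frac12\|E_Ky-e\|_H^2+\int_XF(x,y)\,dx.$$

Unlike $J$, this functional is finite on step functions.

Take a shape regular, quasi-uniform partition of $X$ into $O(K^4)$ cells $X_i$ of diameter $O(K^{-4/d})$. Write $\chi_i$ for their indicator functions. The cellwise average $\pi_K$ satisfies the standard estimates

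$$\|v-\pi_Kv\|\le CK^{-2}\|v\|_Y,\qquad\|v-\pi_Kv\|\le CK^{-1}\|v\|_Z.\tag{5.1}$$

By (2.2) we can fix an integer $M\le C_D$ such that $\|\bar y\|_\infty+2\le M$ for all solutions. Let $Y_K$ be the finite set of cellwise constant functions with values in

$$\xi_j=-M+jK^{-2},\qquad0\le j\le2MK^2.$$

**LEMMA 5.1.** *A global minimizer of $J^K$ on $Y_K$ is given by one minimum cut in a directed graph with $O(MK^6)$ vertices.*

*Proof.* For $j\ge1$, put $b_{ij}=1$ if $y\ge\xi_j$ on $X_i$, and $b_{ij}=0$ otherwise. This identifies $Y_K$ with the binary arrays that satisfy $b_{i,j+1}\le b_{ij}$. With

$$v_i=K^{-2}\chi_i,\qquad\tilde v_{ij}=\chi_i\,\big(\phi(\xi_j)-\phi(\xi_{j-1})\big)\ge0,$$

we have $y=-M+\sum b_{ij}v_i$ and $\phi(y)=\phi(-M)+\sum b_{ij}\tilde v_{ij}$. In the same way, $\int F(x,y)$ is affine in $b$. Hence $J^K$ is a quadratic polynomial in $b$.

Products within one cell are linear, since $b_{ij}b_{ij'}=b_{i,\max(j,j')}$. For $i\ne i'$, the coefficient of $b_{ij}b_{i'j'}$ is

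$$\kappa\langle\Lambda_Kv_i+\tilde v_{ij},\Lambda_Kv_{i'}+\tilde v_{i'j'}\rangle+(E_Kv_i,E_Kv_{i'})_H.$$

It is nonpositive by (A2) and Lemma 2.1(ii). Writing $I=(i,j)$ and $-b_Ib_{I'}=b_I(1-b_{I'})-b_I$, we arrive at

$$J^K=\text{const}+\sum_Ic_Ib_I+\sum_{I,I'}c_{II'}\,b_I(1-b_{I'}),\qquad c_{II'}\ge0.$$

Take one vertex for each $I$, a source and a sink. Introduce the following arcs:

- from $I$ to $I'$, with capacity $c_{II'}$;
- from $I$ to the sink with capacity $c_I^+$, and from the source to $I$ with capacity $c_I^-$;
- from $(i,j+1)$ to $(i,j)$, with infinite capacity.

Let $b_I=1$ mean that $I$ lies on the source side. The cuts of finite capacity then correspond to the elements of $Y_K$, and their capacities equal $J^K$ up to a constant. □

**THEOREM 5.2.** *Let $y_K^*\in Y_K$ be the minimizer given by the cut, and put $\hat y_K=R_Ky_K^*$. Then the admissible pair $(\hat y_K,u(\hat y_K))$ satisfies*

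$$0\le J(\hat y_K)-\min J\le\frac{C_D}K,\qquad|J^K(y_K^*)-\min J|\le\frac{C_D}K.\tag{5.2}$$

*Thus, for $0<\varepsilon<1$, one cut in a graph with at most $C_D\,\varepsilon^{-6}$ vertices gives a globally $\varepsilon$-optimal control.*

*Proof. Step 1. From (P) to the graph.* Let $\bar y$ be a solution. Put $\bar w=\Lambda\bar y$ and $\tilde y=\bar y+\bar w/K$, so that $R_K\tilde y=\bar y$.

Let $T_K$ denote truncation to $[-K,K]$. Round $\pi_K\bar y+K^{-1}T_K\pi_K\bar w$ to the nearest levels $\xi_j$, and call the result $y_K$. By the choice of $M$, the rounding error is at most $K^{-2}$. Since $\|\bar w-T_K\bar w\|\le\|\bar w\|_4^2/K$, estimates (2.2) and (5.1) give

$$\|y_K-\tilde y\|\le CK^{-2}+\|\pi_K\bar y-\bar y\|+K^{-1}\big(\|\pi_K\bar w-\bar w\|+\|T_K\bar w-\bar w\|\big)\le C_DK^{-2}.$$

The norm of $\Lambda_K$ in $\mathcal L(U)$ is at most $2K$. Hence

$$\|R_Ky_K-\bar y\|_Y=\|\Lambda_K(y_K-\tilde y)\|\le C_D/K,\qquad\|y_K-\bar y\|\le C_D/K.$$

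The first bound controls $\Lambda_Ky_K-\Lambda\bar y$ and $E_Ky_K-E\bar y$. The second controls the terms with $\phi$ and $F$, because $|y_K|,|\bar y|\le M$. Therefore

$$J^K(y_K^*)\le J^K(y_K)\le J(\bar y)+C_D/K.$$

*Step 2. From the graph to (P).* Since $J^K(y_K^*)\le J^K(0)=J(0)$ and $|y_K^*|\le M$, we have $\|\Lambda_Ky_K^*\|\le C_D$. It follows that

$$\|\hat y_K-y_K^*\|=K^{-1}\|\Lambda_Ky_K^*\|\le C_D/K.$$

Moreover, $|\hat y_K|\le M$ by (A1), while $\Lambda\hat y_K=\Lambda_Ky_K^*$ and $E\hat y_K=E_Ky_K^*$. Hence $J(\hat y_K)\le J^K(y_K^*)+C_D/K$. Together with Step 1, this proves (5.2). □

**REMARK 5.3.** In the examples, $R_K\chi_i$ and $E_K\chi_i$ come from one linear Robin problem. The whole method thus needs $O(K^4)$ linear solves and polynomially many integrals and arithmetic operations, including the maximum flow computation.

Inverse polynomial accuracy in the capacities is enough. If each finite capacity is replaced by a nonnegative number within $\tau$ of it, the value of a finite cut changes by at most $\tau$ times the number of arcs.

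If $E=0$, dividing the cost by $\kappa\le1$ replaces $D$ by $D/\kappa$. The bounds are then polynomial in $1/\kappa$ as well.

### 5.2. Convergence of the ALSQP method to the global solution

Following [3], we introduce $z=\phi(y)$ and, for $\alpha\ge0$, the augmented Lagrangian of $(\mathrm P_\sigma)$,

$$\mathcal L_\alpha(w)=f(y,u)-\sigma\int_Xy+\langle p,\Lambda y+z-u\rangle+\langle\lambda,z-\phi(y)\rangle+\frac\alpha2\|z-\phi(y)\|^2.$$

Here $w=(y,u,z,p,\lambda)\in W=Y\times U^4$. The ALSQP method is the full step SQP method for this Lagrangian, with the constraints $\Lambda y+z-u=0$ and $z-\phi(y)=0$. Each step solves one linear-quadratic control problem. For $y\in Y$ put

$$w(y)=\big(y,\ u(y),\ \phi(y),\ \kappa(u(y)-u_d),\ -\kappa(u(y)-u_d)\big).$$

**THEOREM 5.4.** *There is a constant $C$ with the following property. Let $\eta\in(0,1)$, $\sigma\in[-1,1]\setminus\mathcal N_\eta$ and*

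$$K\ge C\big(D(1+\alpha)/\eta\big)^C.$$

*Let $\bar y$ be the solution of $(\mathrm P_\sigma)$, and let $\hat y_K$ be given by Theorem 5.2 for $(\mathrm P_\sigma)$. Then the optimality system is strongly regular at $\bar w=w(\bar y)$. The ALSQP method started at $w_0=w(\hat y_K)$ is well defined and converges quadratically to $\bar w$, with*

$$\|w_k-\bar w\|_W\le2^{-2^k},\qquad k=0,1,2,\dots$$

*Proof.* In this proof, $Q\ge1$ denotes bounds that are polynomial in $D$, $1+\alpha$ and $1/\eta$. Let $\mathcal F:W\to W^*$ be the full derivative of $\mathcal L_\alpha$. The equation $J_\sigma'(\bar y)=0$ gives $\mathcal F(\bar w)=0$. On the unit ball around $\bar w$, $\mathcal F'$ is bounded and Lipschitz with constant $Q$.

The derivative of the two constraints has a right inverse of norm at most $C$, obtained by varying only $z$ and $u$. Its kernel at $y$ consists of the vectors

$$\big(v,\ \Lambda v+\phi'(y)v,\ \phi'(y)v\big),\qquad v\in Y.\tag{5.3}$$

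At $\bar w$, the Hessian of $\mathcal L_\alpha$ with respect to $(y,u,z)$ takes the value $J''(\bar y)v^2$ on (5.3). By (4.4), it is coercive on the kernel with constant $1/Q$. The standard estimate for saddle point systems now shows that $\mathcal F'(\bar w)$ is invertible, with $\|\mathcal F'(\bar w)^{-1}\|\le Q$. As there are no inequality constraints, this is strong regularity.

At a nearby point $w$, the value of the Hessian on (5.3) changes by at most $Q\|w-\bar w\|_W\|v\|_Y^2$. So in a ball of radius $1/Q$ around $\bar w$, each subproblem is uniformly convex on its feasible set. Its solution and multipliers are unique and coincide with the Newton step for $\mathcal F=0$. After enlarging $Q$, the usual Newton estimate gives

$$\|w_{k+1}-\bar w\|_W\le Q\|w_k-\bar w\|_W^2\qquad\text{if }\|w_k-\bar w\|_W\le1/Q.\tag{5.4}$$

Finally, for $K\ge C_D$, estimates (5.2) and (4.3) yield

$$\|w_0-\bar w\|_W\le C_D\|\hat y_K-\bar y\|_Y\le C_D(\eta K)^{-1/2}.$$

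For $K$ as in the statement, this is at most $1/(2Q)$, with $Q$ from (5.4). Induction gives $Q\|w_k-\bar w\|_W\le2^{-2^k}$. □

## 6. Test examples and limits of the method

### 6.1. The Stefan-Boltzmann test problem

The example in [3, Section 6.1] has $\ell=\pi/4$, $\gamma=\omega=1$ and $\kappa=\frac{\sqrt2}2(e^{2/3}-e^{1/3})$. Its boundary source $b$ and its linear cost terms $a_u,a_y$ fit into $(\mathrm E_1)$ if we take $u+b$ as the control and put $u_d=b-a_u/\kappa$, $F_0(t,\xi)=-a_y(t)\xi$. Since

$$\kappa\big(1+2\tanh\tfrac\pi2\big)=1.106\ldots>1,$$

condition (3.1) holds. Once the control bounds are removed, all our results apply to this problem. They hold for every horizon and for arbitrary $\vartheta_0,a_y\in L^\infty$, $\vartheta_d\in L^2$ and $b,a_u\in H^{1/4}(0,T)$, whatever the sign of the adjoint state.

### 6.2. An example with two global solutions

Consider $(\mathrm E_2)$ on the unit disc, with

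$$\gamma=\kappa=1,\quad\omega=0,\quad g=0,\quad u_d=5,\quad\varphi(\xi)=|\xi|^3\xi,\quad F_0=-\sigma\xi.$$

Every rotation of a solution is a solution with the same integral. By Corollary 4.2 the two coincide, so all solutions are constant. On constants $c$,

$$J=2\pi\big(j(c)-\sigma c\big),\qquad j(c)=\tfrac12(c+|c|^3c-5)^2.$$

The function $j$ is superlinear, and $j''(1)=-11$. Its convex envelope therefore has an affine piece. If $\sigma$ is the slope of that piece, there are at least two global solutions. Hence our assumptions do not imply convexity of $J$, and the exceptional set in Theorem 4.5 cannot be omitted in general.

### 6.3. Limits

The value $\gamma_0=1/2$ for the unit ball in $\mathbb R^3$ cannot be lowered. Let $\gamma<1/2$, $\omega=0$, $g=0$ and $\varphi(\xi)=|\xi|^3\xi$. Take nonzero smooth $v,w\ge0$ whose supports do not meet. For $y_1=tv$ and $y_2=tw$, the right side of (4.2) is

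$$\kappa t^2(2\gamma-1)\langle Nv,w\rangle+O(t^5).$$

This is positive for small $t>0$, so (4.1) fails.

Control bounds $u_a\le u\le u_b$ are outside our theorems, because the operations $\vee$ and $\wedge$ on states need not preserve them. For bounded $u_a,u_b$ the method still gives lower bounds. For every $\zeta\in Z$, the constrained optimal value is at least

$$\min_{y\in Y}\big(J(y)+\langle\zeta,u(y)\rangle\big)-\int_X(u_b\zeta^+-u_a\zeta^-).$$

Up to a constant, the added term only changes $u_d$, so Theorem 5.2 applies to this minimum. We do not claim that these bounds are tight.

Parabolic problems in more than one space dimension are not covered. The exponents in our complexity bounds have not been optimized, and no numerical experiments are reported.

## REFERENCES

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.*, 65:261–288, 2016.

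[2] A. Ahmad Ali, K. Deckelnick and M. Hinze. Sufficient conditions for unique global solutions in optimal control of semilinear equations with $C^1$-nonlinearity. arXiv:1902.09639.

[3] N. Arada, J.-P. Raymond and F. Tröltzsch. On an augmented Lagrangian SQP method for a class of optimal control problems in Banach spaces. *Comput. Optim. Appl.*, 22:369–398, 2002.

[4] F. Bach. Submodular functions: from discrete to continuous domains. *Math. Program.*, 175:419–459, 2019.

[5] C. Buchheim, R. Kuhlmann and C. Meyer. Combinatorial optimal control of semilinear elliptic PDEs. *Comput. Optim. Appl.*, 70:641–675, 2018.

[6] E. Casas and M. Mateos. Quadratic convergence of an SQP method for some optimization problems with applications to control theory. arXiv:2505.22750.

[7] A. Girouard, M. Karpukhin, M. Levitin and I. Polterovich. The Dirichlet-to-Neumann map, the boundary Laplacian, and Hörmander's rediscovered manuscript. *J. Spectr. Theory*, 12:195–225, 2022.

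[8] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.*, 25:1333–1336, 2003.

[9] K. Ito and K. Kunisch. Augmented Lagrangian-SQP methods for nonlinear optimal control problems of tracking type. *SIAM J. Control Optim.*, 34:874–891, 1996.

[10] S. G. Krantz. Calculation and estimation of the Poisson kernel. *J. Math. Anal. Appl.*, 302:143–148, 2005.

[11] C. Lebarbé, E. Flayac, M. Fournié, D. Henrion and M. Korda. Optimal control of 1D semilinear heat equations with moment-SOS relaxations. arXiv:2411.11528.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pp. 235–257. Springer, 1983.

[13] D. Mukherjee and A. A. Panda. Supermodularity and robust optimization in elliptic PDEs. arXiv:2611.02573.

[14] E. M. Ouhabaz. *Analysis of Heat Equations on Domains*, Chapter 2. Princeton University Press, 2005.

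[15] J.-C. Picard and H. D. Ratliff. Minimum cuts and related problems. *Networks*, 5:357–370, 1975.

[16] D. Pighin. Nonuniqueness of minimizers for semilinear optimal control problems. arXiv:2002.04485.

[17] T. Pock, D. Cremers, H. Bischof and A. Chambolle. Global solutions of variational models with convex regularization. *SIAM J. Imaging Sci.*, 3:1122–1145, 2010.

[18] M. Pokotylo and P. Manns. McCormick relaxations for PDE-constrained optimization on multi-dimensional domains. arXiv:2609.08614.

[19] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.*, 4:425–430, 1979.

[20] M. E. Taylor. *Partial Differential Equations II*, Chapters 7 and 12. Springer, 1996.

[21] D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 26:305–321, 1978.

[22] F. Tröltzsch. On the Lagrange-Newton-SQP method for the optimal control of semilinear parabolic equations. *SIAM J. Control Optim.*, 38:294–312, 1999.

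[23] V. Vigon. *Simplifiez vos Lévy en titillant la factorisation de Wiener-Hopf*. Thesis, INSA de Rouen, 2002.
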